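\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\NA}{N_{\mathrm A}}
\newcommand{\NB}{N_{\mathrm B}}
\newcommand{\NE}{N_{\mathrm E}}
\newcommand{\XI}{\mathbf X_{\mathrm I}}
\newcommand{\XII}{\mathbf X_{\mathrm{II}}}
\newcommand{\Cpub}{C_{\mathrm{pub}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}
\title{Secret Keys from One Acknowledgement: An Antenna Criterion for Quasi-Static Rateless Sessions and the Price of an Unknown State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rateless transmitter (Alice) that does not know the channel hears one thing from her receiver (Bob): when to stop. We ask how much secret key this allows when the passive eavesdropper (Eve) is not degraded. The channels are Gaussian, constant during a long session, and known to the receivers. First, for every fading law with a density and every fixed outage probability in $(0,1)$, the secret-key capacity at power $P$ is of order $\log P$ if Alice has more antennas than Eve, and bounded otherwise. This is the same criterion as with full channel knowledge and unlimited public discussion, and it holds even if Bob has one antenna and Eve has no noise. If Bob and Eve have equally many antennas and Alice has more, the rate is at least $\frac14\log P-O(1)$; the exact pre-log remains open. Second, if Bob's channel has $r$ real outputs and is one of $m$ given matrices, the loss against the fully informed benchmark is at most $\frac r2\log m$ plus a constant depending on the dimensions. A converse that covers decoding-based stopping shows that explicit families incur this loss at high power. Finally, under i.i.d.\ Rayleigh fading with Eve having at least as many antennas as Bob, every scheme in which Bob decodes a word fixed in advance has outage at least $1/2$ at any positive rate.
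\end{abstract}

\begin{IEEEkeywords}
Rateless codes, secret-key agreement, MIMO wiretap channel, stop feedback, secure degrees of freedom, compound channels.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{ateless} transmission lets a transmitter (Alice) obtain secrecy without knowing any channel. Khodaiemehr, Bagheri and Feng~\cite{KBF} showed this for degraded single-antenna sessions: the receiver (Bob) decodes a word and acknowledges, and, once the states are published, hashing the word attains the secret-key capacity under state-based stopping. As in secure hybrid ARQ~\cite{TLSP}, the eavesdropper (Eve) has to be the weaker receiver. Converses for non-degraded sessions and for decoding-based stopping are left open in~\cite{KBF}. This raises two questions. Can one acknowledgement give a high key rate, with small outage, against an Eve who is as strong as Bob or stronger? And how much rate does Alice lose by not knowing the channel?

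On generic multi-antenna channels, the secret rate grows as $\log P$ when Alice has more antennas than Eve, provided that she knows the channels~\cite{KW} or has a public channel of positive rate~\cite{WBS}. Without these resources, the schemes known to us with such growth need more antennas at Bob than at Eve~\cite{HY}, different coherence patterns at the two receivers~\cite{KPYS}, a finite set of states~\cite{Khisti}, or later symbols that depend on a reported channel~\cite{YPKS,LA}. Closest to our setting are keys through ARQ~\cite{ARQ} and the broadcast approach~\cite{Bcast}, where feedback selects the packets or layers that enter the key. Their rates over Rayleigh fading are bounded in $P$.

We keep Alice's stream independent of the channel and allow only the stopping time as feedback. For channels that are constant during a long session we prove:
\begin{enumerate}[leftmargin=*]
\item an achievable rate for a scheme that prepares keys for $m$ candidate channels at once (Theorem~\ref{thm:blind});
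\item for fading laws with a density, that the outage secret-key capacity is of order $\log P$ if and only if Alice has more antennas than Eve (Theorem~\ref{thm:fading});
\item that $m$ possible channels at a Bob with $r$ real outputs cost at most $\frac r2\log m+O(1)$ (Corollary~\ref{cor:finite}), and that at high power some families cost this much under every stopping rule (Theorem~\ref{thm:converse});
\item that decoding a fixed word and hashing it cannot bring the outage below $1/2$ under i.i.d.\ Rayleigh fading, if Eve has at least as many antennas as Bob (Proposition~\ref{prop:word}).
\end{enumerate}

\section{System Model}\label{sec:model}
\emph{Channels.} Alice sends $X_j\in\mathbb R^M$, and the receivers observe
\begin{equation}\label{eq:channel}
Y_{\mathrm B,j}=HX_j+Z_j,\qquad Y_{\mathrm E,j}=GX_j+\sigma_{\mathrm E}Z'_j,
\end{equation}
where $H\in\mathbb R^{r\times M}$, the noises are independent and standard Gaussian, and $\sigma_{\mathrm E}\in\{0,1\}$; other noise levels are absorbed in $G$. The \emph{state} $(H,G)$ is fixed during a session. Bob knows $H$, Eve knows both matrices, and Alice knows neither. A complex channel with $\NA$, $\NB$ and $\NE$ antennas at Alice, Bob and Eve is a real one of twice the dimensions. Logarithms are natural, and a superscript $\tau$ keeps the first $\tau$ channel uses.

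\emph{Stopping and feedback.} Let $\mathsf Q$ be public randomness and $U$ Alice's private randomness, jointly independent of the state and the noises.

\begin{definition}[Single-acknowledgement protocol]\label{def:protocol}
A protocol with deadline $n$ has a stream $\mathbf X=(X_1,\dots,X_n)$ that is a function of $(U,\mathsf Q)$ and satisfies $\|\mathbf X\|^2\le nP$. Bob ends the transmission at a stopping time $\tau\in\{1,\dots,n\}$ determined by $H$, $\mathsf Q$ and his outputs so far. Alice computes a key $K\in\mathcal K$ from $(U,\mathsf Q,\tau)$, and Bob computes $\hat K$ from $(\mathbf Y_{\mathrm B}^\tau,H,\mathsf Q)$.
\end{definition}

The acknowledgement is public and error-free. There is no pre-shared key and no other discussion, and the state is never published.

\emph{Eve and the secrecy metric.} Eve is computationally unbounded and sees $(\mathbf Y_{\mathrm E}^\tau,\tau,\mathsf Q)$. For a given state, $\dTV$ is the total variation distance between the joint law of $K$ and this view and the law in which $K$ is replaced by an independent uniform key. Put $k=\log|\mathcal K|$. A sequence of protocols has rate $R$ if $k/n\to R$, and it \emph{works} at a state if $\Pr\{\hat K\ne K\}\to0$ and $\dTV\to0$ there.

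\emph{Capacities.} For a set $\mathcal S$ of states, $C(\mathcal S,P)$ is the supremum of the rates of sequences that work at every state of $\mathcal S$. For a random state, the outage capacity $C_\eta(P)$ is the supremum of $C(\mathcal S,P)$ over sets of probability at least $1-\eta$. Thus $n\to\infty$ is always taken before $P\to\infty$.

\emph{The informed benchmark.} If $\sigma_{\mathrm E}=1$, the state is known to everyone and public discussion is unlimited, the secret-key capacity is~\cite{Maurer,AC,WBS}
\begin{equation}\label{eq:cpub}
\Cpub(H,G)=\max I(X;Y_{\mathrm B}|Y_{\mathrm E}),
\end{equation}
the maximum being over Gaussian $X$ with $\mathbb E\|X\|^2\le P$. A protocol of Definition~\ref{def:protocol}, with Alice silent after $\tau$, is a special case. Hence no rate above $\Cpub(H,G)$ works at $(H,G)$.

\section{Reconciliation Without Channel Knowledge}\label{sec:blind}
If Alice sends Gaussian noise, she can share a quantized version of $HX$ with Bob by publishing its bin index~\cite{WZ,CN,WO}. This seems to require $H$. However, when the quantization noise is $m$ times as strong as Bob's estimation error, the bin index has a rate of only about $1/(2m)$ per dimension. Alice can therefore afford the bin indices of $m$ different quantizers, and the acknowledgement can name the one that Bob uses.

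Let $X\sim\mathcal N(0,\frac PMI)$, and let $\Sigma_{\mathrm B}$ and $\Sigma_{\mathrm E}$ be its conditional covariances given one output $Y_{\mathrm B}$ and one output $Y_{\mathrm E}$, respectively.

\begin{theorem}[Blind reconciliation]\label{thm:blind}
Fix matrices $F_1,\dots,F_m\in\mathbb R^{s\times M}$, a rule $H\mapsto i(H)\in\{1,\dots,m\}$ and $R>0$. There is a sequence of protocols of rate $R$, with $\tau$ a function of $i(H)$, that works at every state at which $F=F_{i(H)}$ satisfies
\begin{align}
&F\Sigma_{\mathrm B}F^{\mathsf T}\preceq I,\label{eq:accept}\\
&R<\tfrac12\log\det\big(I+\tfrac1mF\Sigma_{\mathrm E}F^{\mathsf T}\big)-\tfrac s2.\label{eq:rate}
\end{align}
\end{theorem}

\begin{IEEEproof}
We use the likelihood encoder of~\cite{SCP} and, following~\cite{YAG}, turn bin indices into public randomness.

\emph{Construction.} Let $n_0=n-\lceil n^{2/3}\rceil$ and $V_i=F_iX/\sqrt m+\Xi_i$, with independent standard Gaussian $\Xi_i$. Put
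\[
\rho=\frac s{2m},\qquad 2\zeta=\rho-\frac s2\log\Big(1+\frac1m\Big)>0 .
\]
For each $i$, draw words $\mathbf v_i(b,j)$ of length $n_0$ with i.i.d.\ letters distributed as $V_i$, where
\[
1\le b\le\lfloor e^{n_0\rho}\rfloor,\qquad 1\le j\le\lceil e^{n_0(I(V_i;X)-\rho+\zeta)}\rceil .
\]
Let $\mathsf C$ be the collection of these codebooks. Independently of $\mathsf C$, draw $n_0$ i.i.d.\ copies $\mathbf X$ of $X$. Then, for each $i$, draw $(B_i,J_i)=(b,j)$ with probability proportional to $p_{X|V_i}^{\otimes n_0}(\mathbf X|\mathbf v_i(b,j))$.

The public randomness consists of $(\mathsf C,B_1,\dots,B_m)$, with its marginal law in this experiment, and an independent seed for a $2$-universal hash into $\mathcal K$. Given $\mathsf Q$, Alice samples $(\mathbf X,J_1,\dots,J_m)$ from its conditional law, so the joint law is the one just described. She sends $\mathbf X$ followed by zeros. Bob stops at $\tau=n_0+i(H)$, and the key is the hash of $J_{i(H)}$. If $\|\mathbf X\|^2>nP$, Alice sends only zeros. By Chebyshev's inequality this event has vanishing probability, so we may ignore it.

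\emph{Reliability.} Fix a state satisfying \eqref{eq:accept} and~\eqref{eq:rate}, and let $i=i(H)$. Consider the ideal experiment in which $(B_i,J_i)$ is uniform and $\mathbf X$ is the output of the memoryless channel $p_{X|V_i}$ with input $\mathbf V=\mathbf v_i(B_i,J_i)$. The rate of codebook $i$ exceeds $I(V_i;X)$. By the soft-covering lemma~\cite{Cuff}, the expected total variation distance between this output law and the i.i.d.\ law tends to zero. The conditional law of $(B_i,J_i)$ given $(\mathbf X,\mathsf C)$ is the same in both experiments. Hence the two laws of $(\mathsf C,B_i,J_i,\mathbf X,\mathbf Y_{\mathrm B},\mathbf Y_{\mathrm E})$ are at distance $o(1)$.

In the ideal experiment, given $B_i$, the index $J_i$ is the message of a random code for the channel from $V_i$ to $Y_{\mathrm B}$. By~\eqref{eq:accept},
\begin{align*}
I(V_i;X)-I(V_i;Y_{\mathrm B})&=\tfrac12\log\det\big(I+\tfrac1mF\Sigma_{\mathrm B}F^{\mathsf T}\big)\\
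&\le\rho-2\zeta .
\end{align*}
This code therefore has a single word or a limiting rate of at most $I(V_i;Y_{\mathrm B})-\zeta$, and Bob recovers $J_i$ with vanishing error probability.

\emph{Secrecy.} The first term on the right of~\eqref{eq:rate} is $I(V_i;X|Y_{\mathrm E})$. Choose $\lambda$ with $R+\frac s2<\lambda<I(V_i;X|Y_{\mathrm E})$, and let
\[
\imath(\mathbf v,\mathbf x,\mathbf y)=\sum_{l\le n_0}\log\frac{p_{V_i|X}(v_l|x_l)}{p_{V_i|Y_{\mathrm E}}(v_l|y_l)} .
\]
In the ideal experiment the letters of $(\mathbf V,\mathbf X,\mathbf Y_{\mathrm E})$ are i.i.d. Thus $\mathcal A=\{\imath(\mathbf V,\mathbf X,\mathbf Y_{\mathrm E})\ge n_0\lambda\}$ has probability $1-o(1)$ in both experiments.

In the actual experiment $(\mathbf X,\mathbf Y_{\mathrm E})$ is independent of $\mathsf C$, and $\mathbb E[e^{\imath(\mathbf v,\mathbf X,\mathbf Y_{\mathrm E})}|\mathbf Y_{\mathrm E}]=1$ for every fixed $\mathbf v$. Markov's inequality, applied with $\mathbf v=\mathbf v_i(b,j)$, gives
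\[
\Pr\{B_i=b,\,J_i=j,\,\mathcal A\mid\mathbf Y_{\mathrm E},\mathsf C\}\le e^{-n_0\lambda}.
\]
The vector $\mathbf B=(B_1,\dots,B_m)$ takes at most $e^{n_0m\rho}=e^{n_0s/2}$ values, so
\begin{equation}\label{eq:guess}
\sum_{\mathbf b}\max_j\Pr\{\mathbf B=\mathbf b,J_i=j,\mathcal A\mid\mathbf Y_{\mathrm E},\mathsf C\}\le e^{-n_0(\lambda-s/2)} .
\end{equation}
At a fixed state $\tau$ is a constant. Hence, after $\mathcal A^c$ is deleted, $J_i$ has min-entropy at least $n_0(\lambda-s/2)$ given Eve's view without the seed. The leftover hash lemma~\cite{TSSR} yields
\[
\dTV\le2\Pr\{\mathcal A^c\}+\tfrac12e^{\frac12(k-n_0(\lambda-s/2))},
\]
which tends to zero.
\end{IEEEproof}

Bob never decodes Alice's stream. He decodes one of $m$ descriptions of it, and which one depends on his channel. The cost in~\eqref{eq:rate} is a factor $m$ in signal-to-noise ratio, plus $s/2$ nats for all bin indices together.

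\section{Secret-Key Capacity of Fading Sessions}\label{sec:fading}
Theorem~\ref{thm:blind} alone does not suffice for general fading. If the direction of Bob's channel has $d$ unknown complex parameters, a grid of spacing $\delta$ has about $m=\delta^{-2d}$ points. Bob's squared error on the nearest grid direction is smaller than Eve's by a factor of about $\delta^{-2}$, which the factor $m$ cancels. We overcome this with a space--time code under which Bob's squared error is of order $\delta^{2(d+1)}$.

\begin{theorem}[Antenna criterion]\label{thm:fading}
Consider a complex channel with $\NA,\NB,\NE\ge1$ whose state has a joint density. Let $\sigma_{\mathrm E}\in\{0,1\}$ and $\eta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\NA>\NE$, then, with $d=\max\{1,\NE-\NB+1\}$ and $T=\binom{2d}d$,
\begin{equation}\label{eq:prelog}
C_\eta(P)\ge\frac{\log P}{(d+1)T}-O(1).
\end{equation}
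More precisely, for $1\le m\le P^{d/(d+1)}$, protocols with $m$ possible stopping times attain the rate $\frac1{dT}\log m-O(1)$ with outage at most $\eta$.
\item For every $\NA$ and $P\ge1$,
\[
C_\eta(P)\le\min\{\NB,(\NA-\NE)^+\}\log P+O(1).
\]
\end{enumerate}
The $O(1)$ terms depend only on $\eta$ and the law of the state. In particular, $C_\eta(P)=\Theta(\log P)$ if $\NA>\NE$, and $C_\eta(P)$ is bounded otherwise.
\end{theorem}

\begin{IEEEproof}
(a) Alice and Bob may discard antennas, so assume $\NA=\NE+1$ and $\NB\le\NE$. Call Alice's antennas $0,\dots,d$ \emph{signal antennas} and the other $\NB-1$ \emph{noise antennas}. For $a\in\mathbb C^d$ put
\[
\ell_a(z)=z_0+a_1z_1+\dots+a_dz_d .
\]
The following three properties hold almost surely.
\begin{itemize}[leftmargin=*]
\item The columns of $H$ for antenna $0$ and the noise antennas form an invertible matrix. Hence a unique combination of Bob's antennas has a channel vector of the form $(1,a_1,\dots,a_d,0,\dots,0)$; this defines $a=a(H)$.
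\item The kernel of $G$ is spanned by a unit vector $v=(v',v'')$, where $v'\in\mathbb C^{d+1}$ belongs to the signal antennas.
\item $\ell_a(v')\ne0$, since for fixed $H$ equality is a nontrivial algebraic condition on $G$.
\end{itemize}
Fix a compact set $\mathcal S$ of such states with probability at least $1-\eta$. The positive constants $c_0,c_1,\dots$ below depend only on $\mathcal S$.

\emph{The space--time code.} A block has one channel use for each multi-index $\beta\in\mathbb Z_{\ge0}^{d+1}$ with $|\beta|=d$, that is, $T$ uses. Its inputs are complex numbers $\xi_\alpha$, $|\alpha|=d+1$, and one separate input for each noise antenna and use. In use $\beta$, signal antenna $l$ sends $\xi_{\beta+\mathbf 1_l}$, where $\mathbf 1_l$ is the $l$-th unit multi-index. A block is again a channel of the form~\eqref{eq:channel}. No input is sent more than $d+1\le T$ times, so input energy $P$ per block respects Alice's constraint. We apply Theorem~\ref{thm:blind} to this block channel.

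Define a linear map $\mathcal L$ on homogeneous polynomials of degree $d+1$ by $\mathcal L(z^\alpha)=\xi_\alpha$. Choose $u_1,\dots,u_m$ in a bounded subset of $\mathbb C^d$ such that every $a$ arising from $\mathcal S$ lies within $c_0m^{-1/(2d)}$ of one of them. Let $u=u_{i(H)}$ be a nearest one. The key will come from $\mathcal L(\ell_u^{d+1})$.

\emph{Bob's error.} In use $\beta$, Bob's combined output is $\mathcal L(\ell_az^\beta)$ plus noise of bounded variance. Expanding $\ell_u=(\ell_u-\ell_a)+\ell_a$ gives
\begin{equation}\label{eq:flat}
\ell_u^{d+1}=(\ell_u-\ell_a)^{d+1}+\ell_a\sum_{|\beta|=d}g_\beta z^\beta
\end{equation}
with bounded coefficients $g_\beta$. Weighting his outputs by $g_\beta$, Bob estimates $\mathcal L(\ell_u^{d+1})$ with mean squared error at most
\[
c_1\big(1+P\|u-a\|^{2(d+1)}\big)\le c_2Pm^{-(d+1)/d},
\]
where we used $m\le P^{d/(d+1)}$. Let the $s=2$ rows of $F_i$ give the real and imaginary parts of $\gamma\mathcal L(\ell_{u_i}^{d+1})$, with $\gamma^2=m^{(d+1)/d}/(c_2P)$. Then~\eqref{eq:accept} holds on $\mathcal S$.

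\emph{Eve's error.} Let $\boldsymbol\xi^\circ$ be the block input with $\xi^\circ_\alpha=(v')^\alpha$ and with noise inputs $(v')^\beta v''$ in use $\beta$. It is nonzero and has bounded norm. In use $\beta$ it makes Alice send $(v')^\beta v\in\ker G$. The component of the isotropic Gaussian input along the complex line through $\boldsymbol\xi^\circ$ is therefore independent of the orthogonal component and of Eve's outputs, jointly.

At $\boldsymbol\xi^\circ$, the map $\mathcal L$ is evaluation at $v'$, so $\mathcal L(\ell_u^{d+1})=\ell_u(v')^{d+1}$. This is bounded away from zero on $\mathcal S$ once $m$ exceeds a constant. Consequently
\[
F\Sigma_{\mathrm E}F^{\mathsf T}\succeq c_3\gamma^2P\,I=c_4m^{(d+1)/d}I,
\]
and the right side of~\eqref{eq:rate} is at least $\log(c_4m^{1/d})-1$ per block. Dividing by $T$ proves the second claim; smaller $m$ are absorbed in the $O(1)$ term. Taking $m=\lfloor P^{d/(d+1)}\rfloor$ gives~\eqref{eq:prelog}.

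(b) Eve can add noise, so let $\sigma_{\mathrm E}=1$. Every input covariance in~\eqref{eq:cpub} is at most $PI$. In real form this gives
\[
\Cpub\le\tfrac12\log\det\big(I+H(P^{-1}I+G^{\mathsf T}G)^{-1}H^{\mathsf T}\big).
\]
The inverse is at most $P\Pi+(G^{\mathsf T}G)^\dagger$, where $\Pi$ projects onto $\ker G$ and $\dagger$ denotes the pseudoinverse. Almost surely $H\Pi H^{\mathsf T}$ has rank at most $2\kappa$, with $\kappa=\min\{\NB,(\NA-\NE)^+\}$. Thus $\Cpub\le\kappa\log P+c(H,G)$ with $c(H,G)$ finite. Choose $c'$ with $\Pr\{c(H,G)\le c'\}>\eta$. Every set of probability at least $1-\eta$ meets this event.
\end{IEEEproof}

For two transmit antennas the code is delay diversity. Alice sends $(\xi_0,\xi_1)$ and then $(\xi_1,\xi_2)$, and~\eqref{eq:flat} reads
\begin{align*}
\xi_0+2u\xi_1+u^2\xi_2={}&(\xi_0+a\xi_1)+(2u-a)(\xi_1+a\xi_2)\\
&+(u-a)^2\xi_2 .
\end{align*}
In general the code hands each receiver a contraction of a random symmetric tensor, as in the key predistribution schemes of Blom~\cite{Blom} and Blundo \emph{et al.}~\cite{Blundo}. Here the symmetry serves to make a mismatch between $u$ and $a$ vanish to high order.

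The pre-log in~\eqref{eq:prelog} is $\frac14$, $\frac1{18}$ and $\frac1{80}$ when Eve has zero, one and two antennas more than Bob. In the first case, an acknowledgement with $m\le\sqrt P$ outcomes yields $n(\frac12\log m-O(1))$ secret nats. By~\cite[Thm.~1(c)]{KBF}, such an acknowledgement \emph{leaks} at most $\log m$ nats. Its value can be far larger, because it tells Alice which key to keep. Channels with fewer unknown parameters allow a better pre-log.

\begin{corollary}[Line of sight]\label{cor:los}
Let $\NB=1$, $\NE<\NA$ and $H=\mu\,\mathbf h(\theta)$, where $\mathbf h(\theta)=(1,e^{\mathrm i\theta},\dots,e^{\mathrm i(\NA-1)\theta})$. Suppose that $\mu\ne0$ almost surely and that $\theta$ has a density and is independent of $G$. Then $C_\eta(P)\ge\frac12\log P-O(1)$ for every $\eta\in(0,1)$, even if $\sigma_{\mathrm E}=0$.
\end{corollary}

\begin{IEEEproof}
For a unit vector $v=v(G)\in\ker G$, the trigonometric polynomial $\mathbf h(\theta)v$ has finitely many zeros per period. So $|\mu|$ and $|\mathbf h(\theta)v|$ exceed a positive constant with probability at least $1-\eta$. Take $m=\lceil\sqrt P\rceil$ equally spaced angles $\theta_i$ and $F_i=\gamma\mathbf h(\theta_i)$ in real form. For the nearest angle, $Y_{\mathrm B}/\mu$ estimates $\mathbf h(\theta_i)X$ with mean squared error $O(1+P/m^2)=O(1)$. Hence~\eqref{eq:accept} holds with a constant $\gamma$. For large $P$, the component of $X$ along $v$ gives $F\Sigma_{\mathrm E}F^{\mathsf T}\succeq cPI$ with $c>0$, and~\eqref{eq:rate} allows the rate $\log(P/m)-O(1)$.
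\end{IEEEproof}

This is half the pre-log of the informed benchmark, however large the array is.

\section{The Price of an Unknown State}\label{sec:price}
We now show that the factor $m$ in Theorem~\ref{thm:blind} is, for some families, unavoidable for every protocol. In this section $\sigma_{\mathrm E}=1$.

\begin{corollary}[Finitely many channels at Bob]\label{cor:finite}
If $H$ takes at most $m$ values on $\mathcal S$, then for all $P>0$
\[
C(\mathcal S,P)\ge\inf_{(H,G)\in\mathcal S}\Cpub(H,G)-\frac r2\log(eMm).
\]
\end{corollary}

\begin{IEEEproof}
Let the $F_i$ be the values of $H$. Since $\Sigma_{\mathrm B}=(\frac MPI+H^{\mathsf T}H)^{-1}$, condition~\eqref{eq:accept} holds with $F=H$. For any input in~\eqref{eq:cpub}, the covariance of $X$ given $Y_{\mathrm E}$ is at most $(P^{-1}I+G^{\mathsf T}G)^{-1}\preceq M\Sigma_{\mathrm E}$. Therefore
\[
\Cpub\le\tfrac12\log\det\big(I+\tfrac1mH\Sigma_{\mathrm E}H^{\mathsf T}\big)+\tfrac r2\log(Mm),
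\]
and Theorem~\ref{thm:blind} applies with $s=r$.
\end{IEEEproof}

Finite uncertainty thus costs no degrees of freedom, whereas it can for secret messages without feedback~\cite{Khisti}. In the following family, Eve hears one half of Alice's antennas, and Bob hears the other half with a weak crosstalk of unknown strength.

\begin{theorem}[Converse]\label{thm:converse}
Let $M=2r$, let $m=2w$ with an integer $w\ge2$, and put $a_j=(4w\,3^{j-1})^{-1/2}$. Let $\mathcal S_m$ consist of the states
\[
\big([\,I\ \ a_jI\,],[\,0\ \ 2I\,]\big),\qquad\big([\,a_jI\ \ I\,],[\,2I\ \ 0\,]\big),
\]
$1\le j\le w$, with $r\times r$ blocks. If $q=P/r\ge w3^w$, then $\Cpub\ge\frac r2\log q$ at each of these states, whereas
\begin{equation}\label{eq:conv}
\frac r2\log\frac q{6m}\le C(\mathcal S_m,P)\le\frac r2\log\frac{32q}m .
\end{equation}
The upper bound holds even if the state is published after the session and both keys may depend on it.
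\end{theorem}

Under decoding-based stopping, Alice's key depends on Bob's noise. The next lemma, a variant of the entropy continuity bound of Polyanskiy and Wu~\cite{PW}, removes that dependence. For a random vector $\mathbf S$, write $\mathbf S[v]$ for $\mathbf S$ plus fresh $\mathcal N(0,vI)$ noise, independent of all other variables.

\begin{lemma}\label{lem:fresh}
Let $\mathbf S,\mathbf Z\in\mathbb R^\kappa$ satisfy $\|\mathbf S\|\le A$ and $D(P_{\mathbf S\mathbf Z}\|P_{\mathbf S}\times\mathcal N(0,I))\le b$. Then
\[
|h(\mathbf S+\mathbf Z)-h(\mathbf S[1])|\le2b+(2A+\sqrt\kappa)\sqrt{2b}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\varphi$ be the density of $\mathbf S[1]$. Then $\nabla\log\varphi(\mathbf y)=\mathbb E[\mathbf S\,|\,\mathbf S[1]=\mathbf y]-\mathbf y$ has norm at most $A+\|\mathbf y\|$. Talagrand's inequality~\cite{Talagrand}, applied given $\mathbf S$, couples $\mathbf Z$ with a standard Gaussian $\mathbf Z^\circ$ independent of $\mathbf S$ such that $\mathbb E\|\mathbf Z-\mathbf Z^\circ\|^2\le2b$. Integrating the gradient along a segment and using the Cauchy--Schwarz inequality, we get
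\[
\big|\mathbb E\log\varphi(\mathbf S+\mathbf Z)+h(\mathbf S[1])\big|\le(2A+\sqrt\kappa)\sqrt{2b}+b .
\]
Finally, $-\mathbb E\log\varphi(\mathbf S+\mathbf Z)-h(\mathbf S+\mathbf Z)$ is the divergence of the law of $\mathbf S+\mathbf Z$ from $\varphi$. It lies in $[0,b]$ by data processing.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Using only the antennas that Eve does not hear gives $\Cpub\ge\frac r2\log(1+q)$. In Theorem~\ref{thm:blind}, the choice $F=H$ gives $F\Sigma_{\mathrm E}F^{\mathsf T}\succeq\frac q2I$, and the lower bound follows from $2e<6$.

For the upper bound, take a sequence of rate $R$ that works on $\mathcal S_m$. All entropies are conditioned on $\mathsf Q$. Let $\nu=nr$, and let $\XI,\XII\in\mathbb R^\nu$ be the streams of the two antenna groups up to the deadline. Their joint law does not depend on the state, and $\|\XI\|^2+\|\XII\|^2\le\nu q$. The functions
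\[
\psi_{\mathrm I}(v)=h\big(\XI[v]\,\big|\,\XII[\tfrac14]\big),\quad\psi_{\mathrm{II}}(v)=h\big(\XII[v]\,\big|\,\XI[\tfrac14]\big)
\]
are nondecreasing. Since the family is symmetric, we may assume for each $n$ that
\begin{equation}\label{eq:Delta}
\nu\Delta:=\psi_{\mathrm{II}}(q)-\psi_{\mathrm{II}}(w)\le\psi_{\mathrm I}(q)-\psi_{\mathrm I}(w).
\end{equation}
We show that a large $\Delta$ harms secrecy, while each state of the first kind needs its own share of $\Delta$ for reliability.

Fix the $j$-th state of the first kind. Put $\mathbf S=\XI+a_j\XII$, so that $\|\mathbf S\|^2\le2\nu q$, and let $\alpha=\mathbb E[\tau]/n$. Eve's noise is independent of $(U,\mathsf Q,\tau)$. After scaling, she therefore observes $\mathbf E^\tau$ with $\mathbf E=\XII[\frac14]$.

\emph{Step 1: fresh noise.} Bob's noise $\mathbf Z$ satisfies $I(\mathbf Z;U,\mathsf Q,\tau)\le\log n$, and $(\mathbf S,K)$ is a function of $(U,\mathsf Q,\tau)$. Apply Lemma~\ref{lem:fresh} to $(\mathbf S^\tau,\mathbf Z^\tau)$, once given $(\mathsf Q,\tau)$ and once given $(\mathsf Q,\tau,K)$. In both cases the divergences average to at most $\log n$, and the bound is concave in $b$. Hence $I(K;\mathbf Y_{\mathrm B}^\tau|\tau)$ and $I(K;\mathbf S^\tau[1]|\tau)$ differ by $O(\sqrt{n\log n})$. Fano's inequality gives
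\begin{equation}\label{eq:fano}
H(K|\mathbf S^\tau[1],\tau)=o(n).
\end{equation}

\emph{Step 2: secrecy.} Let
\[
t=H(K|\mathbf S^\tau[2w],\tau),\qquad J=I(\mathbf X;\mathbf S^\tau[2w]\,|\,\mathbf E^\tau,\tau).
\]
Since $\dTV\to0$, continuity of conditional entropy~\cite[Lemma~2]{Winter} gives
\begin{equation}\label{eq:split}
k-o(n)\le H(K|\mathbf E^\tau,\tau)\le t+J .
\end{equation}
Put $\Lambda=\frac12\log(2q/w)$. We bound $J$ in two ways, using $\alpha\log(1+x/\alpha)\le\alpha\log(1+x)+1/e$ for $x\ge0$. First, the Gaussian maximum-entropy bound and Jensen's inequality give
\begin{equation}\label{eq:J1}
\frac J\nu\le\frac\alpha2\log\Big(1+\frac q{\alpha w}\Big)\le\alpha\Lambda+\frac1{2e}.
\end{equation}
Second, let $\mathbf E_{>\tau}$ be the part of $\mathbf E$ after time $\tau$, and write $\mathbf S[2w]=\XI[w]+(a_j\XII)[w]$. The added noises are independent of $(\mathbf X,\tau)$ and of each other, so
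\begin{align*}
J\le{}&I(\mathbf X;\mathbf E_{>\tau}|\tau)+I(\mathbf X;\XI[w]\,|\,\mathbf E)\\
&+I(\mathbf X;(a_j\XII)[w]\,|\,\mathbf E).
\end{align*}
As in~\eqref{eq:J1}, the first term is at most $\nu(\frac{1-\alpha}2\log(1+4q)+\frac1{2e})$. Here $\frac12\log(1+4q)\le2\Lambda$, because $q\ge4w^2$. The second term equals $\psi_{\mathrm I}(w)-\frac\nu2\log(2\pi ew)$. It is at most $\nu(\Lambda-\Delta)$, by~\eqref{eq:Delta} and $\psi_{\mathrm I}(q)\le\frac\nu2\log(4\pi eq)$. Subtracting $a_j\mathbf E$ shows that the third is at most $\frac\nu2\log(1+a_j^2/(4w))\le\nu/128$. Thus
\begin{equation}\label{eq:J2}
\frac J\nu\le(3-2\alpha)\Lambda-\Delta+\frac1{2e}+\frac1{128}.
\end{equation}
Averaging \eqref{eq:J1} and~\eqref{eq:J2} with weights $\frac23$ and $\frac13$ eliminates $\alpha$. With~\eqref{eq:split} we obtain
\begin{equation}\label{eq:t}
\frac t\nu\ge\frac Rr-\Lambda+\frac\Delta3-\frac15-o(1).
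\end{equation}

\emph{Step 3: reliability.} Let $f(v)=h(\mathbf S^\tau[v]\,|\,\tau)$ and $f_K(v)=h(\mathbf S^\tau[v]\,|\,K,\tau)$. Both are nondecreasing, and
\[
f(v)-f_K(v)=H(K|\tau)-H(K|\mathbf S^\tau[v],\tau).
\]
Hence~\eqref{eq:fano} implies
\begin{align}
t':=f_K(2w)-f_K(1)&\ge t-o(n),\label{eq:tprime}\\
f(1)-f(\tfrac12)&\ge f_K(1)-f_K(\tfrac12)-o(n).\label{eq:ffK}
\end{align}
Costa's inequality~\cite{Costa} states that $v\mapsto\exp(2h(\mathbf A[v])/\kappa)$ is concave on $(0,\infty)$ for a bounded random vector $\mathbf A\in\mathbb R^\kappa$. The function $\Phi(v)=\exp(2f_K(v)/(\alpha\nu))$ is a geometric mean of such functions over $(\mathsf Q,K,\tau)$, with weights $\tau/\mathbb E[\tau]$. It is therefore concave, and
\[
\Phi(1)-\Phi(\tfrac12)\ge\frac{\Phi(2w)-\Phi(1)}{4w}.
\]
Using $-\log x\ge1-x$, and then convexity of the exponential,
\begin{equation}\label{eq:costa}
\begin{aligned}
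f_K(1)-f_K(\tfrac12)&\ge\frac{\alpha\nu}{8w}\big(e^{2t'/(\alpha\nu)}-1\big)\\
&\ge\frac\nu{8w}\big(e^{2t'/\nu}-1\big).
\end{aligned}
\end{equation}

\emph{Step 4: summing over the states.} Write
\[
\mathbf S[1]=\XI[\tfrac14]+(a_j\XII)[\tfrac14]+\mathbf Z^\circ
\]
with fresh $\mathbf Z^\circ\sim\mathcal N(0,\frac12I)$. Then $f(1)-f(\frac12)=I(\mathbf Z^\circ;\mathbf S^\tau[1]\,|\,\tau)$. Data processing, $H(\tau)\le\log n$ and rescaling by $a_j$ give
\begin{align*}
f(1)-f(\tfrac12)&\le I\big(\mathbf Z^\circ;(a_j\XII)[\tfrac14]+\mathbf Z^\circ\,\big|\,\XI[\tfrac14]\big)+\log n\\
&=\psi_{\mathrm{II}}(3^jw)-\psi_{\mathrm{II}}(3^{j-1}w)+\log n .
\end{align*}
The right side telescopes in $j$. As $3^ww\le q$, its sum over $1\le j\le w$ is at most $\nu\Delta+o(n)$. Combining this with \eqref{eq:t}--\eqref{eq:costa} for each $j$, we find
\[
\exp\Big(\frac{2R}r-2\Lambda+\frac{2\Delta}3-\frac25-o(1)\Big)\le8\Delta+1+o(1).
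\]
For all $\Delta\ge0$ we have $(8\Delta+1)e^{-2\Delta/3}\le12e^{-11/12}<8e^{-2/5}$. Hence $e^{2R/r}\le8e^{2\Lambda}=32q/m$.
\end{IEEEproof}

For $M=2r$, Corollary~\ref{cor:finite} and Theorem~\ref{thm:converse} determine the largest loss, over all powers and all families with $m$ channels at Bob, as $\frac r2\log m$ up to a constant depending on $r$. The use of entropy power in Step~3 goes back to Bergmans~\cite{Bergmans}. Theorem~\ref{thm:converse} needs a power exponential in $m$, so it does not improve the pre-log in Theorem~\ref{thm:fading}(b).

\section{What Decoding a Fixed Word Cannot Give}\label{sec:word}
Call a protocol \emph{word-based} if Alice holds a word $W=W(U,\mathsf Q)$, Bob forms an estimate $\hat W$ at time $\tau$, and the key is a function of $W$, $\mathsf Q$, $\tau$ and possibly the state. This covers the scheme of~\cite{KBF} with any stopping rule run by Bob, secure hybrid ARQ~\cite{TLSP}, and the transmission of a secret message, with or without artificial noise.

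\begin{proposition}[Word-based protocols]\label{prop:word}
Let the entries of the complex matrices $H$ and $G$ be i.i.d.\ $\mathcal{CN}(0,1)$, with $\NE\ge\NB$. For every $\NA$, every $P$ and every word-based sequence of positive rate, the set of states at which $\Pr\{\hat W\ne W\}\to0$ and $\dTV\to0$ has probability at most $1/2$.
\end{proposition}

\begin{IEEEproof}
Let Eve keep $\NB$ antennas and add noise if $\sigma_{\mathrm E}=0$. Apply Bob's stopping rule and decoder to the outputs that she would see up to the deadline, and call the results $\tau'$ and $\hat W'$. Let $\mathcal E$ be the event that $\hat W=W$ and that $\tau'>\tau$ or $\hat W'\ne W$. Exchanging the two receivers gives a disjoint event of the same probability, so $\Pr\{\mathcal E\}\le1/2$ on average over the state.

If $\tau'\le\tau$ and $\hat W'=W$, Eve obtains $K$ from her actual view. At a fixed state this has probability at most $e^{-k}+\dTV$. Hence $\Pr\{\mathcal E|H,G\}\to1$ on the set in question, and Fatou's lemma completes the proof.
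\end{IEEEproof}

For this fading law, $\NB\le\NE<\NA$ and $\eta<1/2$, word-based protocols thus have rate zero at every power, while $C_\eta(P)$ is of order $\log P$. Publishing the state afterwards does not help them. What Bob decodes has to depend on his channel.

\section{Conclusion}
A rateless session does not need a weaker eavesdropper. For quasi-static fading with a density and a fixed outage probability, one acknowledgement gives a key rate of order $\log P$ exactly when Alice has more antennas than Eve. For $m$ possible channels at Bob, the cost of not knowing the state is at most $\frac r2\log m+O(1)$, and on some families no stopping rule does better at high power. The proofs use long random codes. We have not determined the exact pre-log, which for two transmit antennas and single-antenna receivers lies between $\frac14$ and $1$. Finite-length bounds and an efficient lattice implementation also remain open.

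\end{document}
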